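# Lattice Chains and the Facets of Nonlinear Knapsack Polytopes with Two Item Types

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $n$ items of two types be given. For deterministic weights, Weismantel described the 0/1 knapsack polytope by inequalities with at most three different nonzero coefficients, all of polynomial size. We show that no such description exists once the boundary of the constraint is curved. Let the weights be independent and normally distributed, with fixed positive means and variances that are not proportional, and let the capacity be respected with a fixed probability in $(1/2,1)$. Assume that each type makes up at least a fixed share of the items and that the capacity is a fraction of the total mean weight bounded away from 0 and 1. Then the maximum number of different coefficients in a facet is $\Theta(\sqrt n)$. The largest coefficient and the number of facets up to symmetry are both $n^{\Theta(\sqrt n)}$. We also determine the worst case over all independence systems with two classes of interchangeable items. With $\alpha=(2\pi)^{-2/3}$, it is $(3\alpha+o(1))n^{2/3}$ for the first quantity and $n^{(\alpha+o(1))n^{2/3}}$ for the other two.

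**Keywords:** chance constraint, convex lattice chain, facets, knapsack polytope, lower bounds, submodular knapsack

## 1 Introduction and Notation

Let a set $N$ of $n$ items be partitioned into nonempty classes $N_1$ and $N_2$ of sizes $n_1$ and $n_2$, and write $x(A):=\sum_{i\in A}x_i$. The main object of this paper is the convex hull of the 0/1 solutions to

$$\mu\,x(N_1)+\lambda\,x(N_2)+\sqrt{\sigma\,x(N_1)+\tau\,x(N_2)}\le F. \tag{1.1}$$

Inequality (1.1) says that the chosen items fit into a knapsack of capacity $F$ with a prescribed probability in $(1/2,1)$ when their weights are independent normal variables. The means are $\mu$ and $\lambda$, and $\sigma$ and $\tau$ are the variances multiplied by the square of a normal quantile.

More generally, call a subset $S$ of the *box* $\{0,\dots,n_1\}\times\{0,\dots,n_2\}$ a *staircase* if it contains $(1,0)$ and $(0,1)$ and is closed under decreasing a coordinate within the box. Set

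$$P(S):=\operatorname{conv}\{x\in\{0,1\}^N \mid (x(N_1),x(N_2))\in S\}.$$

Linear optimization over $P(S)$ is easy. Discard the items of negative profit and sort each class by profit. For each $s$, combine the best $s$ items of $N_1$ with as many of the best items of $N_2$ as $S$ allows, and return the best of these candidates.

For a linear constraint with two weights, Weismantel [14] took this algorithm as evidence that an explicit description should exist, and he found one. Its inequalities come from a Hilbert basis of two dimensional exchange vectors. Each has at most three different nonzero coefficients, and these are of size $O(n^2)$. He also observed that the description covers every system in which feasibility is decided by a linear inequality in $x(N_1)$ and $x(N_2)$. The algorithm makes no use of linearity, so one may ask how much of the description survives without it.

We measure the answer by four quantities:

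- $\operatorname{dis}(S)$, the largest number of different nonzero coefficients in one facet of $P(S)$;
- $\operatorname{coef}(S)$, the largest coefficient in a facet, the coefficients being coprime integers;
- $\operatorname{orb}(S)$, the number of facets up to permutations within $N_1$ and within $N_2$;
- $\operatorname{fac}(S)$, the number of facets.

With $\alpha:=(2\pi)^{-2/3}$, the results are as follows.

| | two weights, from [14] | constraint (1.1), Theorem 4.5 | maximum over all staircases, Theorem 4.6 |
|---|---|---|---|
| $\operatorname{dis}$ | at most 3 | $\Theta(\sqrt n)$ | $(3\alpha+o(1))\,n^{2/3}$ |
| $\ln\operatorname{coef}$ | $O(\ln n)$ | $\Theta(\sqrt n\ln n)$ | $(\alpha+o(1))\,n^{2/3}\ln n$ |
| $\ln\operatorname{orb}$ | $O(\ln n)$ | $\Theta(\sqrt n\ln n)$ | $(\alpha+o(1))\,n^{2/3}\ln n$ |
| $\ln\operatorname{fac}$ | $O(n)$ | $\Theta(n\ln n)$ | $(\frac23+o(1))\,n\ln n$ |

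The column for (1.1) assumes fixed positive $\mu,\lambda,\sigma,\tau$ with $\sigma\lambda\ne\tau\mu$, classes of size $\Omega(n)$, and a ratio $F/(\mu n_1+\lambda n_2)$ bounded away from 0 and 1. Under these assumptions it holds for *every* large instance, and the extension complexity is $\Theta(n\ln n)$. If instead $\sigma\lambda=\tau\mu$, the left side of (1.1) is an increasing function of $\mu x(N_1)+\lambda x(N_2)$, and the constraint is linear. So in this range there is no intermediate behaviour between the case of [14] and facets with about $\sqrt n$ different coefficients.

Several lines of earlier work are related. For a single class with arbitrary permitted cardinalities, Grötschel [8] gave a simple complete description. For linear knapsacks with a few weights, Köppe, Louveaux and Weismantel [13] gave extended formulations, and Hojny and Roy [9] separated lifted cover inequalities by enumerating polynomially many symmetry classes. Our bound on $\operatorname{orb}$ rules out such an enumeration for the facets of (1.1).

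Constraint (1.1) defines a submodular knapsack set. Atamtürk and Narayanan [1] studied cover inequalities and their lifting for such sets. For the epigraph of a concave function of a linear form under a cardinality bound, Yu and Ahmed [15] found the convex hull for one weight, and Yu and Küçükyavuz [16] found it for two weights and cardinality bound two. Those sets have a continuous variable. In (1.1) the complexity comes from the position of the lattice relative to the boundary.

General 0/1 polytopes can have huge facet coefficients (see [17]) and very many facets. Bárány and Pór [3] proved a superexponential bound, and Castillo and Ferroni [5] an almost factorial one. We know of no earlier bounds of these kinds for (1.1).

Section 2 constructs long convex chains of feasible lattice points along a curved boundary. Section 3 turns one chain into many facets. Section 4 proves matching upper bounds and derives the results in the table. Section 5 discusses extensions.

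We use the following conventions. We take $N_1=\{1,\dots,n_1\}$ and call $(x(N_1),x(N_2))$ the *counts* of $x$. A *root* of a valid inequality is a feasible 0/1 vector that satisfies it with equality. The polytope $P(S)$ is full dimensional and down-monotone. Hence each facet other than $x_i\ge0$ has a unique form $c^Tx\le\gamma$ with coprime integers $c_i\ge0$ and $\gamma>0$. Within each class a root takes items with the largest coefficients, since otherwise an exchange would violate the inequality. The *extension complexity* of a polytope is the least number of inequalities in a linear system whose solution set projects onto it.

**Example 1.2.** Let $n_1=17$ and $n_2=20$, and consider $x(N_1)+x(N_2)+\sqrt{x(N_1)}\le20$. The inequality

$$60x_1+40\sum_{i=2}^{5}x_i+35\sum_{i=6}^{11}x_i+34\sum_{i=12}^{17}x_i+30\,x(N_2)\le600$$

is valid. Indeed, the sum of the first $s$ coefficients minus $30s$ is increasing and equals $30\sqrt s$ at $s=0,1,4,9,16$. So it is at most $30\lceil\sqrt s\,\rceil$ for all feasible $s$.

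There are roots with counts $(0,20)$, $(1,18)$, $(4,14)$, $(9,8)$ and $(16,0)$. Exchanges within these roots force equal coefficients in each of the five displayed groups. Comparing consecutive roots then fixes the ratios, so the inequality defines a facet. The five count vectors form a convex chain, and this is the pattern that we now develop.

## 2 Chains of Exchange Vectors

A *chain* is a sequence of integer points $v_j=(s_j,t_j)$, $j=0,\dots,m$, whose *exchange vectors* $v_j-v_{j-1}=(p_j,-q_j)$ satisfy $p_j,q_j\ge1$ and whose *rates* $r_j:=q_j/p_j$ are strictly decreasing. Its *length* is $\sum_j(p_j+q_j)$. For $j\ge2$ we set

$$g_j:=r_{j-1}-r_j\ \ge\ \frac1{p_{j-1}p_j}.$$

A chain in $S$ is *empty* if the region $\operatorname{conv}\{v_0,\dots,v_m\}+\mathbb R_+(0,1)$ contains no point of $S$ other than $v_0,\dots,v_m$.

The first observation is classical. Part (a) is the argument of Jarník [11].

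**Observation 2.1.**

(a) Let $R$ be the largest integer such that the coprime positive pairs $(p,q)$ with $p+q\le R$ have total length at most $n$. Then $R=\Theta(n^{1/3})$, and there are $(3\alpha+o(1))n^{2/3}$ such pairs. Every chain in the box has at most $(3\alpha+o(1))n^{2/3}$ points.

(b) The box contains at most $(n+1)^2\exp(2n^{2/3})$ chains.

**Proof.** (a) There are $(3/\pi^2+o(1))R^2$ coprime pairs with $p+q\le R$, and their total length is $(2/\pi^2+o(1))R^3$. A chain in the box has length at most $n$. Its $m$ exchange vectors have different directions, so its length is at least that of the $m$ shortest coprime pairs.

(b) A chain is determined by $v_0$ and the set of its exchange vectors. For $\theta>0$, the number of such sets of length at most $n$ is at most

$$e^{\theta n}\prod_{p,q\ge1}\bigl(1+e^{-\theta(p+q)}\bigr)\le\exp(\theta n+\theta^{-2}).$$

Take $\theta=n^{-1/3}$. ■

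**Definition 2.2.** Let $C,H\ge1$ and $\ell\ge H^2/C$, and put $\kappa:=H^{-3}$. A staircase $S$ is *$(C,H,\ell)$-curved* if there are an interval $I\subseteq[0,n_1]$ of length $\ell$ and a twice continuously differentiable function $\psi:I\to[0,n_2]$ such that

- a point $(s,t)$ of the box with $s\in I$ lies in $S$ if and only if $t\le\psi(s)$;
- $-C\le\psi'<0$ and $\kappa\le\psi''\le C\kappa$ on $I$.

For the rest of this section $S$ is $(C,H,\ell)$-curved, $C$ is fixed, and $H$ is large in terms of $C$. Implied constants depend only on $C$. For an integer $s\in I$ let $\delta(s):=\psi(s)-\lfloor\psi(s)\rfloor$, and put $\eta:=1/(900C)$.

The next lemma supplies feasible points close to the curve. Its proof, given in the Appendix, approximates the slope by rationals. This is a standard device for lattice points near curves (see [2], [10]).

**Lemma 2.3.** There are a constant $K=K(C)$ and an interval $I'$ with $I'+[0,KH]\subseteq I$ such that the following holds.

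(a) For every $y\in I'$, some integer $s\in[y,y+KH]$ has $\delta(s)\le\eta$.

(b) For all $y$ in a subset of $I'$ of measure $\Omega(\ell)$, some integer $s\in[y,y+KH]$ has $\delta(s)\le K/H$.

The feasible points lie on the nonconvex side of the curve, so taking a convex hull does not produce an empty chain. We obtain one by confining each point of the chain to its own zone.

**Lemma 2.4.** $S$ contains an empty chain with $s_0,s_m\in I$ and $m=\Omega(\ell/H)$ such that

(a) $2H\le p_j=O(H^{3/2})$ and $r_j\le C$ for $j\ge1$;

(b) $2/H^2\le g_j\le C\kappa(p_{j-1}+p_j)$ and $p_jg_j\le1$ for $j\ge2$.

**Proof.** *Choice of zones.* Let $Y$ be the set of integers $s\in I'+[0,KH]$ with $\delta(s)\le\eta$. Let $Y_0\subseteq Y$ consist of those with $\delta(s)\le K/H$. Put

$$\rho(s):=\sqrt{2\delta(s)/\kappa},\qquad Z(s):=[\,s-\rho(s)-H,\ s+\rho(s)+H\,].$$

Then $\rho=O(H)$ on $Y_0$, and $\rho\le\rho^*:=\sqrt{2\eta/\kappa}=\Theta(H^{3/2})$ on $Y$.

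Choose an inclusionwise maximal subset of $Y_0$ whose intervals $Z(s)$ are pairwise disjoint. Extend it to a maximal subset $u_0<\dots<u_m$ of $Y$ with the same property. By Lemma 2.3 (b) and the first maximality, a set of measure $\Omega(\ell)$ lies within distance $O(H)$ of the chosen points. Hence $m=\Omega(\ell/H)$.

By Lemma 2.3 (a), every point of $[u_0,u_m]$ is within $2KH$ of $Y$. By the second maximality it is within $2KH+2\rho^*+2H$ of a chosen point. Thus $u_j-u_{j-1}\le5\rho^*$ for large $H$.

Since the intervals $Z(u_i)$ are disjoint, there is a closed interval $\Gamma_j$ of length $2H$ between $u_{j-1}$ and $u_j$ whose distance from every $u_i$ exceeds $\rho(u_i)$. Let $L_j$ be the affine function that agrees with $\psi$ at both ends of $\Gamma_j$. Then $L_j\ge\psi$ on $\Gamma_j$, while $\psi''\ge\kappa$ gives

$$\psi(u_i)-L_j(u_i)>\kappa\rho(u_i)^2/2=\delta(u_i).$$

Let $U$ be the set of all $(s,t)\in S$ with $u_0\le s\le u_m$ and $t>L_j(s)$ for every $j$. No point of $U$ lies over any $\Gamma_j$. So these intervals split $U$ into zones $U_0,\dots,U_m$, numbered from left to right. The zone $U_i$ contains $(u_i,\lfloor\psi(u_i)\rfloor)$.

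*Every choice of points $v_j\in U_j$ is a chain satisfying (a) and (b).* Clearly $2H\le p_j\le15\rho^*$. Let $h$ be $\psi$ minus the affine function through $v_{j-1}$ and $v_j$. Then $h\ge0$ at $s_{j-1}$ and $s_j$. Both points lie strictly above $L_j$, so $h<0$ on $\Gamma_j$. For the left end $y$ of $\Gamma_j$, Taylor's formula gives

$$0>h(y)\ge -h'(s_j)(s_j-y)+\tfrac\kappa2(s_j-y)^2 .$$

As $s_j-y\ge2H$, we get $h'(s_j)\ge\kappa H$. Symmetrically, $h'(s_{j-1})\le-\kappa H$. In other words,

$$\psi'(s_{j-1})+\kappa H\le-r_j\le\psi'(s_j)-\kappa H.$$

It follows that $0<r_j\le C$ and

$$2\kappa H\le g_j\le\psi'(s_j)-\psi'(s_{j-2})\le C\kappa(p_{j-1}+p_j).$$

Finally, $p_jg_j\le450\,C\kappa(\rho^*)^2=900\,C\eta=1$.

*Emptiness.* Choose the $v_j\in U_j$ so that $\Lambda:=\operatorname{conv}\{v_0,\dots,v_m\}+\mathbb R_+(0,1)$ contains as few points of $S$ as possible. Suppose that $\Lambda$ contains a further point $v\in S$. The region $\Lambda$ lies strictly above every $L_i$, so $v\in U_j$ for some $j$. Replace $v_j$ by $v$. The new region is contained in $\Lambda$. It misses $v_j$, because $v_j$ is an extreme point of $\Lambda$. This contradicts minimality. ■

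## 3 Facets from a Chain

In this section $v_0,\dots,v_m$ is a chain in a staircase $S$, and $m\ge3$. We pass a convex polygonal line through the chain, with one break inside each step after the first. The positions of the breaks are free parameters.

**3.1 Recursive construction of the coefficients.** Let $d=(d_2,\dots,d_m)$ be integers with $1\le d_j\le p_j/2$, and put $e_j:=p_j-d_j$.

- Set $a_1:=r_1$ and $a_j:=(q_j-d_ja_{j-1})/e_j$ for $j=2,\dots,m$.
- Set $\beta_0:=s_0$, $\beta_m:=s_m$ and $\beta_j:=s_j+d_{j+1}$ for $0<j<m$.
- Set $A_j:=\{\beta_{j-1}+1,\dots,\beta_j\}\subseteq N_1$ for $j=1,\dots,m$.
- Let $\chi$ be the continuous function on $[s_0,s_m]$ with $\chi(s_0)=t_0$ and slope $-a_j$ on $[\beta_{j-1},\beta_j]$.

The recursion says precisely that $\chi(s_j)=t_j$ for all $j$. We call $d$ *admissible* if it lies in the stated range, if $a_1>\dots>a_m$, and if $t\le\chi(s)$ for all $(s,t)\in S$ with $s_0\le s\le s_m$.

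**Lemma 3.2.** Suppose that $2d_jg_j<p_jg_{j+1}$ for $2\le j<m$.

(a) We have $a_1=r_1>r_2>a_2>r_3>\dots>r_m>a_m$.

(b) If the chain is empty and $d_jp_jg_j\le1$ for $2\le j\le m$, then $d$ is admissible.

**Proof.** (a) Assume that $r_j<a_{j-1}\le r_{j-1}$, as is true for $j=2$. Then

$$0<r_j-a_j=\frac{d_j}{e_j}(a_{j-1}-r_j)\le\frac{2d_jg_j}{p_j}.$$

For $j<m$ the last term is less than $g_{j+1}$. Hence $a_j>r_{j+1}$, and the induction continues.

(b) On $[s_0,s_1]$ the graph of $\chi$ is the segment $v_0v_1$. For $j\ge2$ it lies below the segment $v_{j-1}v_j$ by at most $d_j(a_{j-1}-r_j)\le d_jg_j\le1/p_j$. Consider a point of $S$ over $[s_{j-1},s_j]$ that does not belong to the chain. By emptiness it lies strictly below this segment. Being integral, it lies below it by at least $1/p_j$. ■

**Proposition 3.3.** For every admissible $d$ there are a facet $c^Tx\le\gamma$ of $P(S)$ and a positive integer $\omega$ such that

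$$c_i=\omega\quad(i\in N_2),\qquad c_i=\omega a_j\quad(i\in A_j,\ j<m).$$

When the coefficients on $N_1$ are sorted nonincreasingly, position $i$ carries the value $c_i$ for all $s_0<i\le s_{m-1}$.

**Proof.** Let $\Phi_0$ be the face of $P(S)$ on which $x_i=1$ for $i\le s_0$ and $x_i=0$ for $s_m<i\le n_1$. The inequality

$$\sum_{j=1}^m a_j\,x(A_j)+x(N_2)\le t_0$$

is valid for $\Phi_0$. Indeed, at a vertex with counts $(s,t)$ its left side is at most $t_0-\chi(s)+t$, since the $a_j$ decrease. Let $\Phi$ be the face of $\Phi_0$ that it defines. The vertex of $\Phi_0$ with counts $(s_0,0)$ is not in $\Phi$. As $\Phi$ is the intersection of the facets of $P(S)$ that contain it, some facet $c^Tx\le\gamma$ contains $\Phi$ but not $\Phi_0$.

For every $j$, the first $s_j$ items of $N_1$ together with any $t_j$ items of $N_2$ give a point of $\Phi$. This remains true after a permutation within any set $A_i$. For $0<j<m$ such a point takes a nonempty proper part of $A_j$. For $j=1$ it also takes a nonempty proper part of $N_2$. Hence $c$ has a constant value $\bar c_j$ on $A_j$ for each $j<m$, and a constant value $\omega$ on $N_2$. Comparing the points with counts $v_{j-1}$ and $v_j$ gives

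$$p_1\bar c_1=q_1\omega,\qquad d_j\bar c_{j-1}+e_j\bar c_j=q_j\omega\quad(2\le j<m).$$

Thus $\bar c_j=\omega a_j$.

Suppose that $\omega=0$. Comparing $v_{m-1}$ with $v_m$ then gives $c(A_m)=0$. The nonzero entries of $c$ all have the same sign, so $c$ vanishes on $A_m$ too. Then the facet contains $\Phi_0$, a contradiction. So $\omega\neq0$, the facet is not a nonnegativity constraint, and $\omega>0$.

Finally, $\{1,\dots,s_0\}$ and $\{1,\dots,s_{m-1}\}$ are the parts in $N_1$ of two roots, so both consist of items with the largest coefficients. Between positions $s_0+1$ and $s_{m-1}$ the coefficients are already sorted. This proves the last statement. ■

We now vary $d$. For the size of the coefficients, we choose $d$ so that nearly every step of the recursion divides by the same prime.

**Proposition 3.4.** Let $2\in G\subseteq\{2,\dots,m-1\}$, and let $D$ be an integer with $p_j,q_j\le D^2$ for all $j$. Suppose that every $d$ with $1\le d_j\le D$ for $j\in G$ and $d_j=1$ for $j\notin G$ is admissible. Then

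$$\operatorname{dis}(S)\ge m-1,\qquad \operatorname{orb}(S)\ge D^{|G|},\qquad \ln\operatorname{coef}(S)\ge(1-o(1))\,|G|\ln D,$$

where $o(1)$ refers to $D\to\infty$.

**Proof.** The first bound is immediate from Proposition 3.3. The sorted coefficients in positions $s_0+1,\dots,s_{m-1}$ determine $\beta_1,\dots,\beta_{m-2}$, and hence $d_2,\dots,d_{m-1}$. This gives the second bound.

For the third, consider the primes in $(D/2,D]$, whose number tends to infinity. For $D>512$, each $p_j$ is divisible by at most two of them. The positive integer

$$M:=p_1p_2(q_1p_2-q_2p_1)\le D^8$$

is divisible by at most eight. By averaging, there is such a prime $\mathfrak p$ that does not divide $M$ and for which $G':=\{j\in G\mid \mathfrak p\nmid p_j\}$ has $(1-o(1))|G|$ elements. Note that $2\in G'$.

For $j\in G'$ let $d_j$ be the remainder of $p_j$ modulo $\mathfrak p$, and let $d_j:=1$ otherwise. Then $d$ is admissible, $\mathfrak p$ divides no $d_j$, and $\mathfrak p$ divides $e_j$ for all $j\in G'$. Write $\nu$ for the $\mathfrak p$-adic valuation. From

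$$a_2=\frac{q_1}{p_1}-\frac{q_1p_2-q_2p_1}{p_1e_2}$$

we get $\nu(a_2)=-\nu(e_2)<0$. Whenever $\nu(a_{j-1})<0$, the recursion gives $\nu(a_j)=\nu(a_{j-1})-\nu(e_j)$. Therefore $\nu(a_{m-1})\le-|G'|$. In the facet of Proposition 3.3 the number $\omega a_{m-1}$ is an integer, so $\omega\ge(D/2)^{|G'|}$. ■

## 4 The Complexity of a Complete Description

A complete description of $P(S)$ must contain all the facets of Section 3. We first show that no facet is much more complicated than these. A *block* of an inequality is a maximal set of items of one class that have the same positive coefficient.

Fix a facet $c^Tx\le\gamma$ with $\gamma>0$ and $b$ blocks. Let $n_i'$ be the number of positive coefficients on $N_i$. For $0\le s\le n_i'$ let $f_i(s)$ be the sum of the $s$ largest of them, interpolated linearly between integers. The function

$$f(s,t):=f_1(s)+f_2(t)$$

is concave and strictly increasing in each coordinate on its domain $[0,n_1']\times[0,n_2']$.

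**Proposition 4.1.** There is a chain $v_0,\dots,v_{b-1}$ in $S$ on which $f=\gamma$ and which, together with the ordered block sizes in each class, determines the facet up to symmetry. Moreover, $\max_ic_i\le(n/(b-1))^{b-1}$ if $b\ge2$.

**Proof.** For $(s,t)$ in the domain of $f$, take the best $s$ items of $N_1$ and the best $t$ items of $N_2$, and let $z(s,t)\in\mathbb R^b$ record how many come from each block. Let $T:=\{v\in S\mid f(v)=\gamma\}$. The roots span $\mathbb R^N$ linearly, and the vector of block sums of any root equals $z(v)$ for some $v\in T$. So we may choose $v_0,\dots,v_{b-1}\in T$ with linearly independent vectors $z(v_j)$. By strict monotonicity of $f$, they can be numbered so that $s_j$ increases strictly and $t_j$ decreases strictly.

Take three of these points $v',v,v''$ in this order. Let $u$ be the point of the segment $v'v''$ with the same first coordinate as $v$. Concavity gives $f(u)\ge\gamma$, so $v$ lies on or below the segment. If $v=u$, then $f_1$ and $f_2$ are affine between the respective coordinates of $v'$ and $v''$. In that case $z(v)$ is a convex combination of $z(v')$ and $z(v'')$, which is impossible. So the points form a chain.

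The vector of block coefficients is primitive and orthogonal to the $b-1$ independent integer vectors $z(v_j)-z(v_{j-1})$. This determines it. These vectors have $\ell_1$-norms $p_j+q_j$, whose sum is at most $n$. By Cramer's rule and Hadamard's inequality, every coefficient is at most $\prod_j(p_j+q_j)\le(n/(b-1))^{b-1}$. ■

**Corollary 4.2.** Suppose that every facet of $P(S)$ has at most $B$ blocks, where $1\le B\le n/3$. Let $X$ be the number of chains in the box with at most $B$ points. Then

$$\operatorname{dis}(S)\le B,\qquad \operatorname{coef}(S)\le(n/B)^B,$$

$$\operatorname{orb}(S)\le2+(en/B)^BX,\qquad \operatorname{fac}(S)\le(B+1)^n\operatorname{orb}(S).$$

**Proof.** The function $(n/y)^y$ increases for $y\le n/e$. The block sizes are given by the at most $B$ positions, among $n$, at which a block ends when both classes are sorted. The nonnegativity constraints form two orbits. A member of a given orbit is fixed by assigning each item to one block or to none. ■

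The next lemma bounds $b$ by the amount by which the boundary turns. It uses the parity argument of Doignon [6] and Bell [4].

**Lemma 4.3.** Let $\psi$ be differentiable on an interval $I$ of length $\ell$, with $\sup\psi'-\inf\psi'\le\Delta$. Suppose that $S$ consists of the points $(s,t)$ of the box with $s\in I$ and $t\le\psi(s)$. Then every facet of $P(S)$ has at most $16+(\ell^2\Delta)^{1/3}$ blocks.

**Proof.** Take the chain of Proposition 4.1, and assume $m:=b-1\ge16$. Two of the points $v_0,v_2,v_4,v_6,v_8$ are congruent modulo 2. A point of the chain lies strictly below the chord joining them, so $f$ is not constant on this chord. By concavity, $f>\gamma$ at its midpoint. This midpoint is integral, so it lies outside $S$ and hence strictly above the graph of $\psi$.

The ends of the chord lie on or below the graph. Thus the difference between the chord and $\psi$ has an interior maximum, and the slope of the chord is a value of $\psi'$. That slope is at most $-r_8$, so $r_8\le\sup(-\psi')$. The last nine points give $r_{m-7}\ge\inf(-\psi')$ in the same way. Therefore $\sum_{j=9}^{m-7}g_j\le\Delta$, and Hölder's inequality yields

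$$m-15\le\sum_{j=9}^{m-7}(p_{j-1}p_jg_j)^{1/3}\le(\ell^2\Delta)^{1/3}.\qquad ■$$

We can now prove the main results. The first needs no arithmetic assumption on the curve.

**Theorem 4.4.** Let $C$ be fixed and $H$ sufficiently large. Every $(C,H,\ell)$-curved staircase satisfies

$$\operatorname{dis}(S)=\Omega(\ell/H),\qquad \ln\operatorname{coef}(S),\ \ln\operatorname{orb}(S)=\Omega\bigl((\ell/H)\ln H\bigr),\qquad \ln\operatorname{fac}(S)=\Omega(\ell\ln H).$$

**Proof.** Take the chain of Lemma 2.4. Since $\sum_jp_j\le\ell$ and $m=\Omega(\ell/H)$, there is a constant $K'\ge1$ such that

$$G:=\{j\mid 2\le j<m,\ p_{j-1}+p_j\le K'H\}$$

has $\Omega(\ell/H)$ elements. Delete initial points of the chain and renumber, so that the least element of $G$ becomes 2. The chain stays empty, and still $m>|G|$.

For $j\in G$ we have $p_jg_j\le CK'^2/H$. Put $D:=\lfloor H/(CK'^2)\rfloor$. Then $D\le p_j/2$, and $p_j,q_j\le D^2$ for large $H$. If $1\le d_j\le D$ on $G$ and $d_j=1$ elsewhere, then $d_jp_jg_j\le1$ for all $j\ge2$. For $j<m$ this implies

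$$\frac{2d_jg_j}{p_j}\le\frac2{p_j^2}\le\frac1{2H^2}<g_{j+1}.$$

By Lemma 3.2 all these vectors $d$ are admissible. Proposition 3.4 now gives the first three bounds.

Each of $A_1,\dots,A_{m-1}$ has at least $H$ items. Choose $\lfloor H\rfloor$ disjoint transversals of these sets and permute the items within each transversal. From one facet this produces $((m-1)!)^{\lfloor H\rfloor}$ different facets. Since $m=\Omega(\ell/H)$ and $\ell/H\ge H/C$, the last bound follows. ■

For the extension complexity we use two published facts.

(E1) The extension complexity of a polytope is at least the binary logarithm of its number of faces (Goemans [7]).

(E2) For every $k$ there is a polyhedron $M_k\subseteq\mathbb R^k\times\mathbb R^k$ with an extended formulation of size $O(k\ln k)$ such that, for each nonincreasing $y$, the set $\{x\mid(x,y)\in M_k\}$ is the convex hull of the permutations of $y$. It is obtained by relaxing a sorting network (Goemans [7], Kaibel and Pashkovich [12]).

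**Theorem 4.5.** Fix $0<\varepsilon<1/2$ and positive real numbers $\mu,\lambda,\sigma,\tau$ with $\sigma\lambda\ne\tau\mu$. Suppose that

$$n_1,n_2\ge\varepsilon n\qquad\text{and}\qquad \varepsilon\le \frac F{\mu n_1+\lambda n_2}\le1-\varepsilon .$$

For all sufficiently large $n$, the staircase $S$ defined by (1.1) satisfies

$$\operatorname{dis}(S)=\Theta(\sqrt n),\qquad \ln\operatorname{coef}(S),\ \ln\operatorname{orb}(S)=\Theta(\sqrt n\ln n),\qquad \ln\operatorname{fac}(S)=\Theta(n\ln n),$$

and $P(S)$ has extension complexity $\Theta(n\ln n)$. The implied constants depend only on $\varepsilon,\mu,\lambda,\sigma,\tau$.

**Proof.** Let $s^*=\Theta(n)$ solve $\mu s^*+\sqrt{\sigma s^*}=F$. For $0\le s\le s^*$ define $\psi(s)\ge0$ by

$$\mu s+\lambda\psi(s)+w(s)=F,\qquad w(s):=\sqrt{\sigma s+\tau\psi(s)}.$$

Since $F=\Theta(n)$, we have $w=O(\sqrt n)$. Hence $\mu s+\lambda\psi(s)=\Theta(n)$, and so $w=\Theta(\sqrt n)$ throughout $[0,s^*]$. Differentiation gives

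$$\psi'=-\frac{2\mu w+\sigma}{2\lambda w+\tau},\qquad w'=\frac{\sigma\lambda-\tau\mu}{2\lambda w+\tau},\qquad \psi''=\frac{2(\sigma\lambda-\tau\mu)^2}{(2\lambda w+\tau)^3}=\Theta(n^{-3/2}).$$

Lemma 4.3 applies with $\ell=s^*$ and $\Delta=O(n^{-1/2})$. So every facet has at most $B=O(\sqrt n)$ blocks. Corollary 4.2, with $X\le B(n+1)^{2B}$, gives the four upper bounds.

Put $\theta:=F/(\mu n_1+\lambda n_2)$. Then

$$\psi(s)=\theta n_2+\frac\mu\lambda(\theta n_1-s)-O(\sqrt n).$$

The point $(\theta n_1,\theta n_2)$ has distance at least $\varepsilon^2n$ from the sides of the box. So the graph of $\psi$ stays inside $[0,n_1]\times[0,n_2]$ over an interval of length $\ell=\Theta(n)$ around $\theta n_1$. Thus $S$ is $(C,H,\ell)$-curved with a constant $C$ and $H=\Theta(\sqrt n)$. Theorem 4.4 gives the four lower bounds, and (E1) gives the lower bound on the extension complexity.

For the upper bound, consider the at most $n_1+1$ vectors that take an initial segment of each class and whose counts are maximal in $S$. Let $V$ be their convex hull. Every $y=(y^1,y^2)\in V$ is nonincreasing on each class. By symmetry and monotonicity, $P(S)$ is the set of all $x$ with $0\le x\le(\bar x^1,\bar x^2)$ for some $y\in V$ and some $(\bar x^i,y^i)\in M_{n_i}$, $i=1,2$. By (E2) this formulation has size $O(n\ln n)$. ■

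**Theorem 4.6.** As $n\to\infty$, the maxima over all staircases with $n_1+n_2=n$ satisfy

$$\max\operatorname{dis}(S)=(3\alpha+o(1))\,n^{2/3},$$

$$\max\ln\operatorname{coef}(S)=(\alpha+o(1))\,n^{2/3}\ln n,\qquad \max\ln\operatorname{orb}(S)=(\alpha+o(1))\,n^{2/3}\ln n,$$

$$\max\ln\operatorname{fac}(S)=(\tfrac23+o(1))\,n\ln n.$$

**Proof.** By Proposition 4.1 and Observation 2.1, Corollary 4.2 applies with $B=(3\alpha+o(1))n^{2/3}$ and $\ln X=O(n^{2/3})$. This gives all the upper bounds.

For the lower bounds fix a small $\varepsilon>0$, and start from the coprime pairs $(p,q)$ of Observation 2.1 (a). Discard the at most $\varepsilon R^2$ pairs with $p<\varepsilon R$. The remaining rates $q/p$ lie in $(0,1/\varepsilon]$ and differ pairwise by at least $R^{-2}$.

Scan these rates in decreasing order and keep the first two. When $r_{j-1}$ and $r_j$ are the last two rates kept, skip all rates in $[r_j-\varepsilon^2g_j,\,r_j)$ and keep the next one. At most $\sum_j\varepsilon^2g_jR^2\le\varepsilon R^2$ rates are skipped. We are left with pairs $(p_j,q_j)$, $j=1,\dots,m+1$, such that

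$$m\ge(3\alpha-O(\varepsilon)-o(1))\,n^{2/3}\qquad\text{and}\qquad g_{j+1}>\varepsilon^2g_j\quad(2\le j\le m).$$

Use the first $m$ pairs to form a chain with $s_0=0$ and $t_m=0$. Put $n_1:=s_m$ and $n_2:=n-n_1\ge t_0$. Let $S$ consist of the points of the box that are coordinatewise at most some $v_j$.

Let $D:=\lfloor\varepsilon^3R/2\rfloor$. If $1\le d_j\le D$ for $2\le j\le m$, then $d_j\le p_j/2$ and

$$2d_jg_j\le p_j\varepsilon^2g_j<p_jg_{j+1}.$$

Apply Lemma 3.2 (a) to the chain prolonged by the pair with index $m+1$, with $d_{m+1}=1$. It shows that $a_1>\dots>a_m>r_{m+1}>0$. So $\chi$ is decreasing. If $(s,t)\le v_j$, then $t\le\chi(s_j)\le\chi(s)$. Hence $d$ is admissible. Now apply Proposition 3.4 with $G=\{2,\dots,m-1\}$. Since $\ln D=(\frac13+o(1))\ln n$ and $\varepsilon$ is arbitrary, the first three statements follow.

For the last statement, fix a small $\varepsilon$ and build the pairs for $n':=\lfloor n/\ln n\rfloor$ in place of $n$. Then $\sum_{j\le m}p_j=\Theta(n')$. Multiply every $p_j$ by

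$$L:=\Bigl\lfloor (n-n')\Big/\sum_{j\le m}p_j\Bigr\rfloor=O(\ln n).$$

All $g_j$ are divided by $L$, so the inequalities $2d_jg_j<p_jg_{j+1}$ persist. Define $S$ as before, now with $n_1\ge n-2n'$ and $n_2\ge n'$. In the facet of Proposition 3.3, every set $A_j$ has at most $2LR=n^{1/3+o(1)}$ items. Hence $A_1,\dots,A_{m-1}$ together contain $n''=(1-o(1))n$ items. Permuting these items gives at least $n''!/(2LR)^{n''}=n^{(2/3-o(1))n}$ facets. ■

## 5 Extensions

The exponent $2/3$ does not require a specially designed staircase. Let $n_1,n_2=\Omega(n)$, and let the boundary curve pass through a point at distance $\Omega(n)$ from the sides of the box. For the bilinear constraint $x(N_1)\,x(N_2)\le F$ we then have $\psi''=\Theta(1/n)$ on an interval of length $\Theta(n)$. The same holds for (1.1) when the fixed, non-proportional parameters $\sigma,\tau$ are replaced by $\sigma n,\tau n$. In both cases Theorem 4.4 applies with $H=\Theta(n^{1/3})$. So these constraints attain all four expressions of Theorem 4.6 up to constant factors.

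The sublinear upper bound is special to two classes. Take three classes of $k\ge2$ items each and the inequality

$$\sum_{i=1}^k(k+1-i)\,x_i+k\,x(N_2)+x(N_3)\le k^2 .$$

Declare a count vector feasible if every 0/1 vector with these counts satisfies the inequality. Roots with counts $(1,k-1,0)$ and $(2,k-2,1)$ force constant coefficients on $N_2$ and on $N_3$. The counts $(0,k,0)$ and $(0,k-1,k)$ fix the ratio of these two coefficients. For every $s$ the first $s$ items of $N_1$ extend to a root, which fixes the remaining coefficients. So this is a facet with $n/3$ different coefficients.

Two questions remain open. For fixed data in Theorem 4.5 and fixed ratios $n_1/n$ and $F/n$, when does $\operatorname{dis}(S)/\sqrt n$ converge, and how does this depend on the continued fraction of $\lambda/\mu$? And what replaces $\sqrt n$ for three types of normally distributed weights whose means are rationally independent?

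## Appendix

**Proof of Lemma 2.3.** Let $I_0$ be the left half of $I$, and let $J:=\psi'(I_0)$. Then

$$C\ge|J|\ge\kappa\ell/2\ge1/(2CH).$$

Put $Q:=\lceil128CH\rceil$, so that $|J|\ge64/Q$. Further put $E:=1+C(129C)^3$ and $K:=8(2E+1)$. Then $Q\le KH\le\ell/2$ for large $H$.

By Dirichlet's theorem, every $y\in I_0$ admits a reduced fraction $q/p$ with $1\le p\le Q$ and $|\psi'(y)-q/p|\le1/(pQ)$. We claim that for any such fraction

$$\delta(s)\le(2E+1)/p\quad\text{for some integer } s\in[y,y+p). \tag{$\star$}$$

For the $p$ integers $s$ in this range, Taylor's formula gives

$$\Bigl|\psi(s)-\psi(y)-(s-y)\frac qp\Bigr|\le\frac1Q+\frac{C\kappa p^2}2\le\frac Ep .$$

Modulo 1, the numbers $\psi(y)+(s-y)q/p$ are equally spaced at distance $1/p$. So one of them is congruent to a number in $[E/p,(E+1)/p)$. The corresponding $\psi(s)$ is congruent to a number in $[0,(2E+1)/p)$, which proves $(\star)$.

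(a) Let $p_0:=\lceil(2E+1)/\eta\rceil$. Choose an interval $J_1\subseteq J$ of length $\min\{|J|,1/(2p_0^2)\}$. For large $H$ this length is at least $64/Q$. Fractions with denominator at most $p_0$ are at least $1/p_0^2$ apart, so at most one of them lies within $1/Q$ of $J_1$. Hence $J_1$ contains an interval $J'$ of length $|J_1|/4$ whose distance from all these fractions exceeds $1/Q$. Note that $|J'|\ge16/Q$ and $|J'|=\Omega(|J|)$.

Let $I':=(\psi')^{-1}(J')$. For $y\in I'$ the denominator $p$ exceeds $p_0$, and $(\star)$ gives $\delta(s)\le\eta$.

(b) Call a number *bad* if it lies within $1/(pQ)$ of a reduced fraction $q/p$ with $p\le Q/8$. Two different fractions of this kind, with denominators $p$ and $p'$, are at distance at least

$$\frac1{pp'}\ge\frac4{pQ}+\frac4{p'Q}.$$

So the open intervals of radius $4/(pQ)$ around these fractions are disjoint, and the bad numbers fill one quarter of each. At most two of these intervals meet $J'$ without being contained in it. The bad numbers in $J'$ therefore have measure at most $|J'|/4+4/Q\le|J'|/2$.

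Since $\psi''\le C\kappa$, the points $y\in I'$ for which $\psi'(y)$ is not bad have measure at least $|J'|/(2C\kappa)=\Omega(\ell)$. For them $p>Q/8$, and $(\star)$ gives $\delta(s)\le K/Q\le K/H$. ■
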